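# The Quasi-Identities of the ⊕ Operation Have No Finite Basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The operation $x\oplus y=|x-y|$ is used in ordered variational inclusions as an analogue of the Boolean XOR, whose laws follow from a few identities. We prove that it has no comparable calculus. On every nonzero vector lattice, the quasi-identities (implications between equations) in the language of $\oplus$ alone have no finite basis. They do not even follow from all valid identities together with all valid quasi-identities in a fixed number of variables. Consequently, the equivalential fragments of Łukasiewicz logic, product logic, BL and MTL are not finitely axiomatizable as consequence relations. The proof uses a mod 2 intersection number of piecewise affine functions. Whether the identities alone are finitely based is not decided here.

**Keywords:** $\oplus$ operation; absolute difference; finite basis; quasi-identity; Łukasiewicz logic

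**MSC:** 08C15; 06F20; 03B50

## 1. Introduction

Variational inclusions in ordered spaces are often written with the operation $x\oplus y=(x-y)\vee(y-x)$, and their resolvents are studied by rearranging expressions built from it; see Ahmad et al. [1] and Li [2]. If $\oplus$ is defined everywhere, the space is a vector lattice and $x\oplus y=|x-y|$. The method therefore depends on knowing which rearrangements and cancellations are valid for this operation.

On $\{0,1\}$, the operation is addition modulo 2, and all its laws follow from the axioms of a group of exponent 2. In general it is not associative, since $(1\oplus2)\oplus3=2$ and $1\oplus(2\oplus3)=0$. This affects [1], where Propositions 3–5 are proved by regrouping. For instance, the resolvent of $x\mapsto (x/6)\oplus x$ on $\mathbb R$ is not single-valued. It is natural to ask for a finite list of correct rules from which all other correct rules for $\oplus$ follow.

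The same question arises in logic, because $1-|x-y|$ is the equivalence connective of Łukasiewicz logic. Leśniewski [3] gave a finite calculus for classical equivalence. Tax [4] and Kabziński and Wroński [5] did so for intuitionistic equivalence. Fragments of the main fuzzy logics that contain implication are axiomatized in [6]. On the negative side, the identities of the groupoids $rx+sy$ with algebraically independent $r,s$ (see [7]) and of max-plus arithmetic [8] are not finitely based. We know of no earlier answer for $\oplus$.

In this paper, we show that no finite list of rules suffices, even if every valid identity is added to it. For each $n$, we construct an algebra that satisfies all identities of $\oplus$ and all its quasi-identities in $n$ variables, but violates an explicit valid rule. The same algebras apply to the logic of every continuous t-norm other than the minimum.

Three ideas are adapted from other subjects. Our intersection operator is a mod 2 analogue of tropical intersection [9]. Its indexing by a flag is suggested by the flag description of Orlik–Solomon algebras [10]. The vanishing lemma is modelled on the Lusternik–Schnirelmann cup-length argument [11]. All properties of these tools that we need are proved below.

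## 2. Preliminaries

Throughout, $\mathbb F_2$ is the field with two elements, and $\mathbf I=([0,1],\oplus,0,1)$. The constant $0$ can always be written as $y\oplus y$.

**Definition 1.** *A quasi-identity is a universally quantified formula*
$$s_1=s_1',\ \dots,\ s_r=s_r'\ \Longrightarrow\ s=s',$$
*where $s_i,s_i',s,s'$ are terms. For $r=0$ it is an identity. A term is even if every variable occurs in it an even number of times.*

**Definition 2.** *Let $t(y_1,\dots,y_N)$ be an even term in $\oplus$ alone. Its parity law is the quasi-identity*
$$t\oplus(t\oplus y_i)=y_i,\quad y_i\oplus(y_i\oplus t)=t\quad(1\le i\le N)\quad\Longrightarrow\quad t=0. \tag{$P_t$}$$

**Proposition 1.** *All parity laws hold in:*

(i) *every chain with least element $0$ and a commutative operation $\oplus$ such that $a\oplus a=0$, $a\oplus0=a$ and $a\oplus b\le\max(a,b)$;*

(ii) *every vector lattice, with $a\oplus b=|a-b|$.*

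**Proof.** (i) Suppose that $a<b$, $a\oplus(a\oplus b)=b$ and $b\oplus(b\oplus a)=a$. The first equation forces $a\oplus b=b$, and the second then gives $a=0$. Hence, if the premises of $(P_t)$ hold and $t$ has a value $c\ne0$, every $y_i$ lies in $\{0,c\}$. This set is a group of order 2 under $\oplus$. Since $t$ is even, its value is $0$, a contradiction.

(ii) A vector lattice embeds, as a lattice-ordered group, in a product of totally ordered abelian groups [12]. In each factor the premises force $y_i\ge0$, so (i) applies. □

Fix an integer $m\ge2$, and put
$$k=m+2^m,\qquad K=\{1,\dots,k\}.$$
We work on $\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$. Let $\mathcal L$ be the group of affine functions
$$a=a_0x_0+\dots+a_kx_k+a_{k+1},\qquad a_j\in\mathbb Z.$$
The *parity* of $a$ is its coefficient vector modulo 2, denoted by $\bar a\in\mathbb F_2^{k+2}$. The *lead* of a nonzero vector $v\in\mathbb F_2^{k+2}$ is the largest $j$ with $v_j\ne0$.

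**Definition 3.** *Let $\mathcal F$ be the smallest set of functions on $\mathbb R^{k+1}$ that contains $\mathcal L$ and is closed under addition, subtraction and absolute value.*

By induction, each $f\in\mathcal F$ is continuous and piecewise affine, with finitely many pieces. These pieces lie in $\mathcal L$ and have a common parity $\bar f$. Parity is additive and is unchanged by taking absolute values. Let $\mathcal F_0$ be the set of $f\in\mathcal F$ with $\bar f=\bar x_0$, that is, those whose parity has lead $0$.

A finite arrangement of rational hyperplanes divides $\mathbb R^{k+1}$ into relatively open polyhedra, called *faces*. Faces of codimension 0 are *chambers*, and those of codimension 1 are *facets*. A face is *around* $\sigma$ if its closure contains $\sigma$. Any two chambers around $\sigma$ can be joined by successively crossing facets around $\sigma$.

A *polyhedral chain*, or briefly a chain, is an $\mathbb F_2$-sum of faces of the same codimension. Its boundary $\partial$ is defined as usual, and $\partial^2=0$. A *cycle* is a chain with zero boundary. A chain is *bounded* if all its faces are bounded. Chains of codimension 0 are identified with $\mathbb F_2$-valued step functions.

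We identify a chain with its subdivisions. All constructions below commute with subdivision, so in each argument we use one sufficiently fine arrangement.

**Definition 4.** *For a face $\sigma$, let $L(\sigma)=\{a\in\mathcal L:a|_\sigma=0\}$. The type of $\sigma$ is the set of leads of the nonzero parities of elements of $L(\sigma)$. A chain has type $T$ if all its faces have type $T$.*

If $\sigma$ has codimension $r$, then $L(\sigma)$ has rank $r$ and $\mathcal L/L(\sigma)$ is torsion-free. The parities of its elements therefore form a space of dimension $r$, so the type has exactly $r$ elements. If $\sigma$ is around $\tau$, the type of $\sigma$ is contained in that of $\tau$.

Let $\varphi$ be a step function such that $\partial\varphi$ has type $\{j\}$. If $j$ is not in the type of $\sigma$, no facet of $\partial\varphi$ is around $\sigma$. Thus $\varphi$ has a single value $\varphi(\sigma)$ on the chambers around $\sigma$. For a cycle $\Gamma$ of type $T$, with $j\notin T$, we can therefore define
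$$\varphi\Gamma=\sum_{\sigma\in\Gamma}\varphi(\sigma)\sigma,\qquad D_\varphi\Gamma=\partial(\varphi\Gamma).$$

**Proposition 2.** *With this notation, the following hold:*

(i) *$D_\varphi\Gamma$ is a cycle of type $T\cup\{j\}$, and it is bounded if $\Gamma$ is bounded;*

(ii) *$D_\varphi\Gamma$ is additive in $\varphi$ and in $\Gamma$, and depends on $\varphi$ only through $\partial\varphi$;*

(iii) *if $\partial\varphi'$ has type $\{j'\}$ and $j'\notin T\cup\{j\}$, then $D_\varphi D_{\varphi'}\Gamma=D_{\varphi'}D_\varphi\Gamma$.*

**Proof.** Let $\tau$ occur in the boundary of a face of $\Gamma$. Its type consists of $T$ and one more index. If this index is not $j$, then $\varphi$ is constant around $\tau$. Since $\partial\Gamma=0$, the coefficient of $\tau$ in $D_\varphi\Gamma$ is then zero. This gives the type in (i), and the rest of (i) is immediate.

Step functions with equal boundaries differ by a constant, and a constant gives the zero operator on cycles. This proves (ii).

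At least one of $\varphi,\varphi'$ is constant around each $\tau$ as above. Comparing coefficients gives
$$\partial(\varphi\varphi'\Gamma)=\varphi D_{\varphi'}\Gamma+\varphi'D_\varphi\Gamma.$$
Applying $\partial$ proves (iii). □

For a facet $\rho$, write $L(\rho)=\mathbb Z\nu_\rho$, and note that $\bar\nu_\rho\ne0$. The pieces $a,a'$ of $f\in\mathcal F$ on the two sides of $\rho$ agree on $\rho$ and have equal parity. Hence
$$a-a'=2\mu_\rho(f)\,\nu_\rho,\qquad \mu_\rho(f)\in\mathbb Z. \tag{1}$$

**Definition 5.** *For $f\in\mathcal F$, put*
$$\omega(f)=\sum_\rho(\mu_\rho(f)\bmod2)\,\rho,$$
*and let $\omega_j(f)$ be the part of $\omega(f)$ of type $\{j\}$. Put $C(f)=\partial\mathbf 1_{\{f<0\}}$ if $\bar f\ne0$, and $C(f)=0$ if $\bar f=0$.*

The maps $\omega$ and $\omega_j$ are additive and vanish on $\mathcal L$.

**Proposition 3.** *For every $f\in\mathcal F$,*
$$\omega(|f|)=\omega(f)+C(f). \tag{2}$$
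*If $\bar f$ has lead $j$, then $C(f)$ has type $\{j\}$. Moreover, every $\omega_j(f)$ is the boundary of a step function.*

**Proof.** We may assume that $f$ is positive, negative or identically zero on each chamber. The last case cannot occur if $\bar f\ne0$.

Consider a facet $\rho$. If $f$ does not have strictly opposite signs on its two sides, then $|f|=f$ on both sides or $|f|=-f$ on both. Also, $\rho$ does not occur in $C(f)$. So (2) holds at $\rho$.

Otherwise $f$ vanishes on $\rho$, and its two pieces are $b\nu_\rho$ and $b'\nu_\rho$ with $b,b'\in\mathbb Z$. The coefficients of $\rho$ in $\omega(f)$ and $\omega(|f|)$ are $(b-b')/2$ and $(b+b')/2$ modulo 2. They differ exactly when $b'$ is odd, that is, when $\bar f\ne0$. In that case $\bar\nu_\rho=\bar f$. This proves (2) and the statement about the type.

The last assertion follows from these two by induction on the construction of $f$. □

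We may thus write $D_j^f=D_\varphi$, where $\partial\varphi=\omega_j(f)$. For $g\in\mathcal F_0$ and $S\subseteq K$, define
$$C_S(g)=\Big(\prod_{j\in S}D_j^g\Big)C(g).$$
This is a cycle of type $\{0\}\cup S$, and $g$ vanishes on all its faces. Although its definition involves $g$ several times, it depends additively on $C(g)$ alone.

**Proposition 4.** *For each $S\subseteq K$, there is an additive map $B_S$, from chains of type $\{0\}$ to chains of type $\{0\}\cup S$, which preserves boundedness and satisfies*
$$B_S\,C(g)=C_S(g)\qquad\text{for all }g\in\mathcal F_0.$$

**Proof.** Let $B_\emptyset$ be the identity. Suppose that $B_S$ is defined, put $T=\{0\}\cup S$, and let $\max T<j\le k$. It suffices to construct $B_{S\cup\{j\}}$.

Let $\sigma$ have type $T$. Since $0\in T$, there is $a\in L(\sigma)$ with $\bar a=\bar x_0$. Put
$$\lambda(\sigma)=a_j/2\bmod2.$$
For another choice $a'$, the function $(a-a')/2$ belongs to $L(\sigma)$. Its $j$th coefficient is even, because $j>\max T$. Hence $\lambda(\sigma)$ is well defined.

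For a chain $\Gamma$ of type $T$, let $B\Gamma$ be the part of type $T\cup\{j\}$ of $\partial(\lambda\Gamma)$. The map $B$ is additive and preserves boundedness. We claim that
$$B\,C_S(g)=D_j^g\,C_S(g). \tag{3}$$

Choose $\varphi$ with $\partial\varphi=\omega_j(g)$, and fix a face $\tau$ of type $T\cup\{j\}$. On a chamber where $g$ has the piece $a$, put $\eta=a_j/2\bmod2$. By (1), the jump of $\eta$ across a facet $\rho$ is $\mu_\rho(g)(\nu_\rho)_j$ modulo 2.

If $\rho$ is around $\tau$, the lead of $\bar\nu_\rho$ is at most $j$. So $(\nu_\rho)_j$ is odd exactly when $\rho$ has type $\{j\}$. Thus $\eta$ and $\varphi$ have the same jumps around $\tau$, and $\eta=\varphi+c$ there for some constant $c$.

Now let $\sigma$ be a face of $C_S(g)$ around $\tau$. Since $g$ vanishes on $\sigma$, its piece on any chamber around $\sigma$ lies in $L(\sigma)$ and has parity $\bar x_0$. Therefore $\lambda(\sigma)=\varphi(\sigma)+c$. As $C_S(g)$ is a cycle, $\tau$ has the same coefficient on both sides of (3).

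This proves (3), and we take $B_{S\cup\{j\}}=B\,B_S$. □

A chain $\Gamma$ of type $\{0\}\cup K$ is a finite set of points. Let $\#\Gamma\in\mathbb F_2$ be their number modulo 2.

**Definition 6.** *For $f\in\mathcal F$, put $\Phi(f)=\#B_K\,\omega_0(f)$.*

The map $\Phi:\mathcal F\to\mathbb F_2$ is additive. By Propositions 3 and 4,
$$\Phi(|f|)=\begin{cases}\Phi(f)+\#C_K(f),&f\in\mathcal F_0,\\ \Phi(f),&f\notin\mathcal F_0.\end{cases} \tag{4}$$
If $f$ has bounded support, it vanishes on every unbounded chamber. In that case $\bar f=0$ and $\omega(f)$ is bounded. The following example shows that $\Phi(f)$ can still be nonzero.

**Example 1.** Let
$$\psi(\xi)=|\xi|-|2\xi-1|+|\xi-1|=2\max\{0,\min(\xi,1-\xi)\}.$$
For $S\subseteq K$, put $v_S=x_0+\sum_{j\in S}\psi(x_j)\in\mathcal F_0$, and let
$$z=\Big|\sum_{S\subseteq K}(-1)^{|S|}\,|v_S|\Big|.$$
*Then $z$ has bounded support and $\Phi(z)=1$.*

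Indeed, if $x_j\notin(0,1)$ for some $j\in K$, the summands cancel in pairs. If $x_0\ge0$ or $x_0\le-k$, then the $v_S$ are all nonnegative or all nonpositive, and $\sum_S(-1)^{|S|}v_S=0$ because $k\ge2$. So the support is bounded.

The parities of $2x_j-1$ and $x_j-1$ have lead $k+1$. By (2), $\omega_0(v_S)=0$. For $j\in K$, the chain $\omega_j(v_S)$ is the hyperplane $\{x_j=0\}$ if $j\in S$, and is zero otherwise. Hence $\Phi(v_S)=0$ for every $S$, and $C_K(v_S)=0$ for $S\ne K$.

The cycle $C(v_K)$ is the graph $x_0=-\sum_{j\in K}\psi(x_j)$. The operators $D_j^{v_K}$ successively restrict this graph to $x_j=0$. So $C_K(v_K)$ is the single point $0$, and (4) gives $\Phi(z)=1$.

## 3. Formulation of the Problem and Nonexistence of a Finite Basis

Let $\mathcal K$ be a class of algebras with an operation $\oplus$. We consider the following problem:

*Find $n$ such that every quasi-identity of $\mathcal K$ follows from the identities of $\mathcal K$ and its quasi-identities in at most $n$ variables.* (5)

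A finite basis of quasi-identities would solve (5). We note three special cases.

(i) For $(\{0,1\},\oplus)$, the identities already suffice.

(ii) For a Hilbert lattice, (5) asks for a calculus of the operation used in [1,2].

(iii) For $([0,1],\oplus)$, it concerns the equivalential fragment of Łukasiewicz logic.

The following lemma shows that the behavior in Example 1 cannot be produced by an even term in $m$ variables, whatever its length and whatever functions are substituted into it.

**Lemma 1.** *Let $s(y_1,\dots,y_m)$ be an even term in $+,-,|\cdot|,0$, and let $g=(g_1,\dots,g_m)\in\mathcal F^m$. If $s(g)$ has bounded support, then $\Phi(s(g))=0$.*

**Proof.** For a term $t$, let $\pi(t)\in\mathbb F_2^m$ record the number of occurrences of each variable modulo 2. For $\varepsilon\in\mathbb F_2^m$, put $g^\varepsilon=\sum_{\varepsilon_i=1}g_i$. Induction using (2) gives
$$\omega(t(g))=\omega(g^{\pi(t)})+\sum C(r(g)), \tag{6}$$
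where the sum runs over all occurrences of subterms of the form $|r|$ in $t$.

The parity of each $r(g)$ lies in the span of $\bar g_1,\dots,\bar g_m$. The nonzero vectors of this span have at most $m$ different leads. Let $J$ be the set of indices in $K$ that are not among these leads. Then $|J|\ge2^m$. By (6) and Proposition 3,
$$\omega_j(t(g))=\omega_j(g^{\pi(t)})\qquad\text{for every term }t\text{ and every }j\in J. \tag{7}$$
Choose $h_1,\dots,h_k\in\mathcal F$ so that every $g^\varepsilon$ equals $h_j$ for some $j\in J$.

Consider the functions $r(g)$ for all occurrences of subterms $|r|$ in $s$. List those that belong to $\mathcal F_0$, with multiplicity, as $f_1,\dots,f_l$. Since $\pi(s)=0$, formula (6) gives
$$\sum_{i=1}^l C(f_i)=\omega_0(s(g)).$$
This chain is bounded. By Proposition 4, for every $S\subseteq K$ the cycle
$$\Gamma_S=\sum_{i=1}^l C_S(f_i)=B_S\,\omega_0(s(g))$$
is bounded as well.

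By (7), for each $i$ there is $j\in J$ with $D_j^{f_i}=D_j^{h_j}$. Since the coefficients lie in $\mathbb F_2$, each product in the first sum below contains a zero factor. Expanding by Proposition 2, we obtain
$$0=\sum_{i=1}^l\Big(\prod_{j\in K}\big(D_j^{f_i}+D_j^{h_j}\big)\Big)C(f_i)
=\sum_{S\subseteq K}\Big(\prod_{j\in K\setminus S}D_j^{h_j}\Big)\Gamma_S.$$
For $S\ne K$, the summand on the right is the boundary of a finite sum of bounded segments. It therefore has an even number of points. Applying $\#$ leaves $\Phi(s(g))=\#\Gamma_K=0$. □

Based on Lemma 1, we construct the required algebras.

**Construction 1.** For $f,f'\in\mathcal F$, write
$$f\sim f'\quad\Longleftrightarrow\quad f-f'\text{ has bounded support and }\Phi(f)=\Phi(f').$$
This equivalence relation respects addition and subtraction. It also respects absolute values, by Lemma 1 applied to the even term $|y_1|-|y_2|-y_1+y_2$. Hence it respects $\oplus$.

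With $v_S$ as in Example 1, put
$$q=|x_0|,\qquad p_S=q+v_S\ge0,\qquad u=1+\sum_{S\subseteq K}(p_S+|v_S|).$$
Then $u\ge1$, and the last coordinate of $\bar u$ is $1$. The set $P=\{f\in\mathcal F:0\le f\le u\}$ is closed under $\oplus$ and contains $q$ and every $p_S$. Define
$$\mathbf A_m=(P,\oplus,0,u)/\!\sim.$$

**Theorem 1.** *Let $n\ge1$ and $m=n+1$. Then the algebra $\mathbf A_m$:*

(i) *satisfies every identity of $\mathbf I$;*

(ii) *satisfies every quasi-identity of $\mathbf I$ in at most $n$ variables;*

(iii) *violates a parity law.*

**Proof.** (i) For each $x\in\mathbb R^{k+1}$, the map $f\mapsto f(x)/u(x)$ is a homomorphism from $(P,\oplus,0,u)$ to $\mathbf I$. These maps separate the elements of $P$. So $P$ and its quotient satisfy all identities of $\mathbf I$.

(ii) Consider a quasi-identity of $\mathbf I$ in $y_1,\dots,y_n$, with premises $s_i=s_i'$ and conclusion $s=s'$. Replace the constant $1$ by a new variable $y_m$, and read $a\oplus b$ as $|a-b|$. Let $g_1,\dots,g_n\in P$ and $g_m=u$ satisfy $s_i(g)\sim s_i'(g)$ for all $i$.

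For every $x$ outside a bounded set, the premises hold in $\mathbf I$ at $g(x)/u(x)$. The conclusion then holds there too. Thus $s(g)-s'(g)$ has bounded support, and it remains to show that $\Phi$ vanishes on it.

Let $\mathcal T$ be the set of terms $t(y_1,\dots,y_m)$ in $+,-,|\cdot|,0$ for which $t(g)$ has bounded support. It is closed under sums and differences, so $\pi(\mathcal T)$ is a subspace of $\mathbb F_2^m$. By Lemma 1, the assignment $\pi(t)\mapsto\Phi(t(g))$ is a well-defined linear functional on this subspace. Extending it, we find $\beta\in\mathbb F_2^m$ with
$$\Phi(t(g))=\langle\beta,\pi(t)\rangle\qquad(t\in\mathcal T). \tag{8}$$

We may assume that $\beta_m=1$. To see this, let $\gamma_i$ be the last coordinate of $\bar g_i$. Then $\gamma_m=1$. Also $\langle\gamma,\pi(t)\rangle=0$ for $t\in\mathcal T$, because $t(g)$ has parity zero. So $\gamma$ can be added to $\beta$ without affecting (8).

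Regard $\beta$ as a point of $\{0,1\}^m$. There $\oplus$ is addition modulo 2, so each $\oplus$-term $r$ has the value $r(\beta)=\langle\beta,\pi(r)\rangle$. Applying (8) to $s_i-s_i'$ gives $s_i(\beta)=s_i'(\beta)$. Since the quasi-identity holds in $\mathbf I$, we get $s(\beta)=s'(\beta)$. Applying (8) to $s-s'$ now gives $\Phi(s(g))=\Phi(s'(g))$. Hence $s(g)\sim s'(g)$.

(iii) Put $N=2^{k-1}$. With unwritten brackets associated to the left, define
$$w(U,Q,Y_1,\dots,Y_N)=U\oplus Y_1\oplus(Y_1\oplus Q)\oplus\cdots\oplus Y_N\oplus(Y_N\oplus Q),$$
$$t=w(U,Q,Y_1,\dots,Y_N)\oplus w(U,Q,Y_1',\dots,Y_N').$$
The term $t$ is even. Substitute $u$ for $U$ and $q$ for $Q$. Substitute the $p_S$ with $|S|$ even for the $Y_i$, and those with $|S|$ odd for the $Y_i'$.

We have $p_S\oplus q=|v_S|$. By the choice of $u$, each successive step in $w$ is an ordinary subtraction. The two copies of $w$ therefore take the values
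$$u-\sum_{|S|\text{ even}}(p_S+|v_S|)\qquad\text{and}\qquad u-\sum_{|S|\text{ odd}}(p_S+|v_S|).$$
Since $\sum_S(-1)^{|S|}p_S=0$, the value of $t$ is the function $z$ of Example 1.

For any $f\in P$, the expressions
$$\big(z\oplus(z\oplus f)\big)-f\qquad\text{and}\qquad\big(f\oplus(f\oplus z)\big)-z$$
are even terms evaluated at $(z,f)$. Both vanish wherever $z$ does, so they have bounded support. Lemma 1 gives
$$z\oplus(z\oplus f)\sim f,\qquad f\oplus(f\oplus z)\sim z.$$
Thus all premises of $(P_t)$ hold in $\mathbf A_m$ under this substitution. The conclusion fails, because $\Phi(z)=1$. □

**Corollary 1.** *In the language of $\oplus$ alone, problem (5) has no solution for any nonzero vector lattice, for its positive cone, or for $[0,1]$. In particular, the quasi-identities of these algebras have no finite basis. The same holds for $\mathbf I$ with its constants.*

**Proof.** Each of these algebras satisfies all parity laws, by Proposition 1. Each contains a copy of $([0,1],\oplus)$, so its identities and quasi-identities hold in $\mathbf I$. By Theorem 1, $\mathbf A_{n+1}$ satisfies all the formulas allowed in (5) and violates a parity law. □

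We next apply the theorem to logic. An *MTL-chain* is a bounded chain with a commutative, associative, residuated multiplication whose unit is the top element $\top$ [13]. Writing $\to$ for the residuum, put
$$a\leftrightarrow b=(a\to b)\wedge(b\to a),\qquad\neg a=a\leftrightarrow\bot.$$
A rule with finitely many premises is *valid* in a class of MTL-chains if every valuation that gives its premises the value $\top$ also gives its conclusion that value. In a Hilbert calculus, all substitution instances of axioms and rules may be used.

Every continuous t-norm makes $[0,1]$ an MTL-chain. By the Mostert–Shields theorem, it is an ordinal sum of copies of the Łukasiewicz and product t-norms, and at least one copy occurs unless it is the minimum [14].

**Corollary 2.** *Let $\mathcal K$ be a class of MTL-chains containing the chain of a continuous t-norm other than the minimum. No Hilbert calculus in the connective $\leftrightarrow$, with any set of axioms and with rules in a bounded number of variables, derives exactly the rules valid in $\mathcal K$. This applies to Łukasiewicz logic, product logic, BL and MTL.*

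*If $\mathcal K$ contains the Łukasiewicz chain $[0,1]$, the same holds for the connectives $\leftrightarrow,\neg$.*

**Proof.** Reverse the order of each chain, and write $\oplus$ for $\leftrightarrow$ and $0$ for $\top$. Since $a\leftrightarrow b\ge a\wedge b$ in the original order, Proposition 1(i) applies. Moreover, $a\oplus b=0$ exactly when $a=b$. Hence, for every even $t$, the rule with premises
$$\big(t\oplus(t\oplus y_i)\big)\oplus y_i,\qquad\big(y_i\oplus(y_i\oplus t)\big)\oplus t\qquad(\text{all variables }y_i\text{ of }t)$$
and conclusion $t$ is valid in $\mathcal K$.

If $[a,b]$ is a component of the given t-norm, then $[a,b)\cup\{1\}$ is closed under $\leftrightarrow$. With this operation it is isomorphic to the Łukasiewicz or the product chain. The first is isomorphic to $([0,1],\oplus)$ by $x\mapsto1-x$. The subset $[e^{-1},1]$ of the second is isomorphic to it by $x\mapsto-\log x$. So every axiom or rule valid in $\mathcal K$ gives an identity or quasi-identity of $\mathbf I$.

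Suppose that a calculus is sound for $\mathcal K$ and that its rules have at most $n$ variables. By Theorem 1(i) and (ii), its axioms always take the value $0$ in $\mathbf A_{n+1}$, and its rules preserve this value. Every derivable rule then preserves it too. The rule above, for the term $t$ in the proof of Theorem 1(iii), does not. It is therefore valid but not derivable.

In the Łukasiewicz chain, $\neg a$ becomes $a\oplus1$. Theorem 1 allows the constant $1$, so the same argument proves the last assertion. □

**Remark 1.** The restriction on the language is necessary. If addition and subtraction are allowed, write $|x|=x\oplus0$ and take the following axioms:

- the abelian group axioms, together with $x\oplus y=|x-y|$ and $|2x|=2|x|$;
- the implication $2x=0\Rightarrow x=0$;
- the lattice-ordered group identities for $x\vee y=\tfrac12(x+y+|x-y|)$, with denominators cleared.

A model embeds in the group obtained by inverting 2, which is an abelian lattice-ordered group. Such groups satisfy all quasi-identities of the lattice-ordered group $\mathbb R$ [15]. These axioms therefore form a finite basis in the larger language.

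## 4. Conclusions

We proved that the valid rules for $\oplus$ on a nonzero vector lattice, expressed in $\oplus$ alone, cannot be derived from finitely many of them, even with all valid identities available. The obstruction is an explicit family of parity laws. These laws also hold in all MTL-chains, so the equivalential consequence relations of Łukasiewicz logic, product logic, BL and MTL have no finite axiomatization. For variational inclusions, no finite list of $\oplus$-rules can fully replace the Boolean ones, whereas Remark 1 gives a finite calculus once addition is used.

Our algebras satisfy every identity of $\oplus$. They therefore do not decide whether the identities alone have a finite basis, and we leave that question open.
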